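\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbf{R}}
\begin{document}

\title{Identification and root-$n$ estimation of hazard ratios from a single terminal event under unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Unobserved differences between subjects distort hazard ratios in two ways: they confound treatment, and they change the composition of the risk set. With recurrent events, within-subject comparisons remove both distortions. With a terminal event, the usual comparisons rely on a rare outcome or on strong restrictions on the serial dependence of treatment. We show that neither is needed if each subject's treatment and covariates follow a stationary process. Its law may depend on the unobserved factors in any way and may include feedback between treatment and covariates. We prove an exact balance law between the states at entry and at exit. Without any hazard model, it identifies a causal hazard contrast among subjects who switch treatment. Under multiplicative frailty, it identifies the hazard ratio with an unspecified baseline hazard and an unspecified covariate effect. It also yields an exact binomial confidence interval in the simplest model, and a doubly robust score with a root-$n$, asymptotically normal kernel estimator. Finally, we show that the semiparametric information can vanish if subjects enter out of equilibrium, even when treatment is a time-homogeneous Markov chain.
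\end{abstract}

\keywords{survival analysis; hazard ratio; unmeasured confounding; frailty; case-crossover design; kernel method}

\maketitle

\section{Introduction}

A hazard ratio compares groups of survivors, and these groups need not be comparable even in a randomized trial \cite{Hernan,Aalen}. The same survival data can therefore arise from contradictory effects on individuals \cite{Martinussen,Liu}. Hayakawa and Asai \cite{HA} approached this problem through the principle that physical processes do not depend on the time since enrollment. They removed the baseline hazard, adjusted for time-dependent covariates with kernels, and debiased the resulting estimator. Two difficulties remained. First, they regarded an experiment as necessary when treatment is not conditionally randomized. Second, they modeled frailty by one binary latent variable, assumed that this model is identifiable, and left continuous and time-dependent latent variables open.

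The natural remedy for both difficulties is a fixed-effects method, which leaves the joint law of frailty and treatment unrestricted. Such methods are well developed when each subject contributes several spells \cite{Chamberlain85}, recently with arbitrary feedback \cite{BDG}, and when events recur \cite{Farrington95,Denz}. For a single spell, the standard identification results require frailty to be independent of the regressors \cite{Elbers,Brinch}, or add a second mixed proportional hazards model for the start of treatment \cite{Abbring}. The extension of the self-controlled case series to curtailed exposures assumes a rare event \cite{Farrington09}. The case-crossover design \cite{Maclure,Allison} is closest to the present work. Its conditional likelihood requires exposures to be exchangeable across periods \cite{Vines}. Moreover, Shahn, Hern\'an and Robins \cite{Shahn} showed that selection by survival biases its estimate of a non-null hazard ratio, in either direction, and advised caution in using it for point estimation.

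In this study we apply the principle of Ref.~\cite{HA} to the treatment and covariate process. We assume that this process is stationary within each subject and leave its law otherwise arbitrary. The simplest consequence is as follows. Suppose that each subject has an unknown constant hazard, which treatment multiplies by $r$. Then
\begin{equation}
r=\frac{P(\text{dies while treated, was untreated at entry})}{P(\text{dies while untreated, was treated at entry})}. \label{headline}
\end{equation}
This holds exactly, for any event rate, any serial dependence of treatment and any dependence of treatment and censoring on frailty. It fails if entry is replaced by a fixed lag before death, as in the usual case-crossover design. It is a special case of a balance law that also covers time-dependent covariates, baseline hazards and heterogeneous effects. To our knowledge, this gives the first exact fixed-effects moment conditions for one terminal event with unrestricted serial dependence and treatment--covariate feedback.

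Section \ref{model} sets out the model. Section \ref{ident} gives the balance law (Proposition 1), the identification results (Proposition 2) and exact inference based on Eq.~(\ref{headline}) (Proposition 3). Section \ref{kernel} establishes root-$n$ inference with kernels (Propositions 4 and 5). Section \ref{entry} shows what is lost without equilibrium at entry (Proposition 6), and section \ref{algo} describes the computation. Section \ref{examples} works through two solvable examples, and section \ref{disc} discusses limitations. The proofs are in the appendices.

\section{Theories and Methods}

\subsection{Hazard model with unrestricted latent variables} \label{model}

We observe $n$ independent and identically distributed subjects and usually omit the subject index. The state at time $t\in\R$ is $Z_t=(A_t,X_t)\in\{0,1\}\times\mathcal X$, where $A_t$ is the treatment and $\mathcal X\subset\R^d$ is closed. Paths are right-continuous with left limits. A latent variable $U$ takes values in an arbitrary Polish space. The event time is $T$, and the censoring time $C\in(0,\tau]$ is a function of $U$. The data are
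\[
D=(Y,\delta,Z_{[0,Y]}),\qquad Y=T\wedge C,\qquad \delta=I(T\le C).
\]
We call the event ``death.'' A dot denotes the partial derivative with respect to the explicit time argument.

\medskip
\noindent{\bf Assumption 1 (latent hazard).} {\it There is a measurable function $\lambda(U,t,z)\ge0$, continuously differentiable in $t\in[0,\tau]$, with $\lambda+|\dot\lambda|\le\bar\lambda(U)<\infty$, such that}
\[
P(T>t\mid U,Z)=e^{-\Lambda_t},\qquad \Lambda_t=\int_0^t\lambda_s\,ds,\qquad\lambda_s=\lambda(U,s,Z_s).
\]

\noindent{\bf Assumption 2 (stationarity).} {\it Given $U$, the process $(Z_{t+s})_{t\in\R}$ has the same law for every $s\in\R$.}

\medskip
For causal statements we take $\lambda$ to be structural: an intervention on treatment changes the state and leaves the function $\lambda$ unchanged. Then $\lambda(U,t,1,x)/\lambda(U,t,0,x)$ is the subject's own hazard ratio for two treatment plans that separate at time $t$. This is the contrast in Proposition 1 of Ref.~\cite{HA}, with $U$ added to the conditioning variables.

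Several results concern the multiplicative model
\begin{equation}
\lambda(U,t,z)=V\,h(t,z),\qquad V=V(U)\in(0,\infty). \label{mult}
\end{equation}
Here $h$ is continuous, bounded, bounded away from zero, and continuously differentiable in $t$ with bounded $\dot h$. No moment of $V$ is assumed. The hazard in the latent-variable model of Ref.~\cite{HA} has this form with $h=\exp(\theta a+f(x))$ and a two-valued $V$.

\medskip
\noindent{\bf Remark 1-1.} The path before entry and after death is a mathematical device. If the state of a living subject evolves by given transition rates, $Z$ is the process generated by those rates alone. Assumption 2 holds, for example, if $Z$ is a function of a time-homogeneous Markov process started from an invariant law. The state distribution among survivors is generally not stationary.

\noindent{\bf Remark 1-2.} The law of $Z$ may depend on $U$ in any way, so frail subjects may be treated more often and for longer. Treatment and covariates may drive each other. Censoring may be independent (include $C$ in $U$) or may depend on frailty. The variable $U$ may also contain the whole path of a time-dependent frailty, provided that its fluctuations do not drive $Z$.

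\subsection{Causal inference and the balance law} \label{ident}

Write $\bar Z_t=(Z_{t-y})_{y\ge0}$ for the history seen from time $t$.

\medskip
\noindent{\bf Definition 1 (test functions).} {\it A test function is a bounded measurable $g(t,\bar z)$ such that $g(t,\bar z)=g(0,\bar z)+\int_0^t\dot g(s,\bar z)ds$ for a bounded measurable $\dot g$, and such that $g_t=g(t,\bar Z_t)$ and $\dot g_t=\dot g(t,\bar Z_t)$ depend only on $(t,Z_{[0,t]})$. We put}
\begin{equation}
J_t[g]=g_t-g_0-\int_0^t\dot g_s\,ds. \label{J}
\end{equation}

Thus $J_t[g]$ is the part of the change in $g$ that is due to movement of the state. If $g=g(z)$, it equals $g(Z_t)-g(Z_0)$. If $g=g(t,z)$ and $Z$ is piecewise constant, it equals $\sum_{0<s\le t}\{g(s,Z_s)-g(s,Z_{s-})\}$. We define $J_t[\lambda]$ by the same formula. Products of test functions are test functions.

\medskip
\noindent{\bf Proposition 1 (balance law).} {\it Under Assumptions 1 and 2, every test function satisfies
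\begin{equation}
\E\big[J_Y[g]\mid U\big]=\E\left[\int_0^Yg_t\,J_t[\lambda]\,dt\,\Big|\,U\right]. \label{balance}
\end{equation}
In model (\ref{mult}), it follows that}
\begin{equation}
\E\big[J_Y[g]\big]=\E\left[\delta\,g_Y\frac{J_Y[h]}{h_Y}\right]. \label{balance2}
\end{equation}

\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\noindent{\bf Remark 2-1.} Equation (\ref{balance2}) contains only $h$ and the data. The idea is that, under stationarity, lengthening the observation window at its right end is equivalent to lengthening it at its left end. Deaths reveal the hazard at the right end. The drift in the composition of the risk set therefore reveals the hazard of the same subjects at the left end.

\noindent{\bf Remark 2-2.} Let $h=h(z)$, take $g=h\psi$ with $\psi=\psi(z)$, and let $C\to\infty$. Then Eq.~(\ref{balance2}) becomes
\begin{equation}
\E[h(Z_0)\psi(Z_T)]=\E[h(Z_0)\psi(Z_0)]. \label{perron}
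\end{equation}
In words, the entry distribution weighted by $h$ is invariant for the observable transition kernel from the state at entry to the state at death. This special case reflects the classical formula for the invariant measure of a time-changed flow \cite{Totoki}, and the proof of Proposition 1 is a rate-conservation argument \cite{Miyazawa}. Recovering weights from an invariant law is also familiar in spectral ranking \cite{Negahban}.

\medskip
We call a quantity identified if it is determined by the law of $D$ within the stated model.

\medskip
\noindent{\bf Proposition 2 (identification).} {\it Suppose that Assumptions 1 and 2 hold.

(i) Let $\lambda$ be arbitrary with $\E\bar\lambda(U)<\infty$, let $Z$ be piecewise constant, and let $S$ be its first jump time after $0$. Then both
\begin{equation}
\E[\lambda(U,S,Z_S)\mid S,Z_0,Z_S,\,S<Y]\quad\text{and}\quad\E[\lambda(U,S,Z_0)\mid S,Z_0,Z_S,\,S<Y] \label{switchers}
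\end{equation}
are identified.

(ii) In model (\ref{mult}) with $h=h(z)$, another function $\tilde h(z)$ of this model is compatible with the law of $D$ if and only if $t\mapsto\tilde h(Z_t)/h(Z_t)$ is almost surely constant.

(iii) In model (\ref{mult}) with $h=r^a\eta(t,x)$ and $\eta$ unspecified, $r$ is identified if, with positive probability, $A$ jumps at some time at which $X$ is continuous.}

\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\noindent{\bf Remark 3-1.} When the first jump is a treatment switch, the second quantity in Eq.~(\ref{switchers}) is the hazard that the switchers would have had without switching. Both averages are taken over the same subjects, so their ratio is a causal contrast under arbitrary effect heterogeneity. If $\lambda=W(U,t,x)e^{\theta(t)a}$, the ratio gives $\theta(t)$ at almost every time at which such first switches occur. A waning effect is thereby distinguished from depletion of the frail, which is the ambiguity raised in Ref.~\cite{Martinussen}.

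\noindent{\bf Remark 3-2.} Part (ii) is sharp: the only unidentified factors are those that never change within a subject. Once $h$ is known and $C\ge c_0>0$, the law of $V$ is also identified, because $P(\int_0^Yh_tdt>y)=\E e^{-Vy}$ for $0<y<c_0\inf h$.

\noindent{\bf Remark 3-3.} In the additive model $\lambda=W(U,t)+\gamma a$, Eq.~(\ref{balance}) with $g=a$ gives $\E[A_Y-A_0]=\gamma\,\E\int_0^YA_t(1-A_0)dt$. Thus $\gamma$ has a closed form even with time-dependent frailty.

\medskip
Let $\mathcal D_{ij}=\{\delta=1,A_0=i,A_Y=j\}$, and let $N_{ij}$ be the number of subjects for whom this event occurs.

\medskip
\noindent{\bf Proposition 3 (exact inference).} {\it Suppose that Assumptions 1 and 2 hold with $\lambda=\lambda(U,a)>0$, and put $r(U)=\lambda(U,1)/\lambda(U,0)$. Then
\begin{equation}
P(\mathcal D_{01}\mid U)=r(U)\,P(\mathcal D_{10}\mid U). \label{discordant}
\end{equation}
Hence $P(\mathcal D_{01})/P(\mathcal D_{10})=\E[r(U)\mid\mathcal D_{10}]$ whenever $P(\mathcal D_{10})>0$. If $r(U)\equiv r$, then for every $n$ the conditional law of $N_{01}$ given $N_{01}+N_{10}=m$ is binomial with $m$ trials and success probability $r/(1+r)$.}

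\begin{proof}
See Appendix \ref{app3}.
\end{proof}

\noindent{\bf Remark 4.} Any exact binomial interval therefore gives an exact interval for $r$. It uses only two treatment records from each subject who died. With heterogeneous effects, $N_{01}/N_{10}$ estimates an average of individual hazard ratios with nonnegative weights.

\subsection{Debiased estimation with kernels} \label{kernel}

We now assume model (\ref{mult}) with true value $h^*=(r^*)^a\eta^*(t,x)$. In the notation of Ref.~\cite{HA}, $r=e^\theta$ and $\eta=e^f$. We fix $x_0\in\mathcal X$ and rescale $V$ so that $\eta^*(0,x_0)=1$. For test functions $h$ and $\psi$, define the bilinear score
\begin{equation}
\phi(D;h,\psi)=J_Y[h\psi]-\delta\,\psi_YJ_Y[h]. \label{score}
\end{equation}
Equation (\ref{balance2}) with $g=h\psi$ gives
\begin{equation}
\E\phi(D;h,\psi)=\E\left[\delta\,\psi_Y\left\{\frac{h_Y}{h^*_Y}J_Y[h^*]-J_Y[h]\right\}\right]. \label{mean}
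\end{equation}
We call $\psi$ an instrument. It is {\it orthogonal} if $\E\phi(D;(r^*)^a\eta,\psi)=0$ for every $\eta$ in the model $\mathcal H$ introduced below. At $r=r^*$, the score has mean zero if either $\eta=\eta^*$ or $\psi$ is orthogonal. It is thus doubly robust, and Neyman orthogonal \cite{DML} when both conditions hold.

\medskip
\noindent{\bf Assumption 3 (kernel models).} {\it $\mathcal H$ and $\mathcal G$ are separable Hilbert spaces of test functions, on which $g\mapsto\dot g$ is linear and $\sup(|g|+|\dot g|)\le K\|g\|$. The elements of $\mathcal H$ are functions of $(t,x)$, and $\eta^*\in\mathcal H$. The value $r^*$ is interior to a compact interval $\mathcal R\subset(0,\infty)$.}

\medskip
Without explicit time dependence, any separable reproducing-kernel Hilbert space with a bounded measurable kernel is allowed. For $j=0,1$, define $W_j(D):\mathcal H\to\mathcal G$ by
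\[
\langle W_j(D)\eta,\psi\rangle=\phi(D;I(a=j)\eta,\psi).
\]
Put $M_j=\E W_j(D)$ and $M(r)=M_0+rM_1$, and let $\widehat M_j$ and $\widehat M(r)$ be the corresponding sample averages. By Eq.~(\ref{mean}), $M(r^*)\eta^*=0$.

\medskip
\noindent{\bf Assumption 4 (sufficient instruments).} {\it (a) The only solution in $\mathcal R\times\mathcal H$ of $M(r)\eta=0$ and $\eta(0,x_0)=1$ is $(r^*,\eta^*)$. (b) Some orthogonal $\psi\in\mathcal G$ satisfies $\E\phi(D;a\eta^*,\psi)\ne0$.}

\medskip
Fix any $c>0$. Let $(\widehat r,\widehat\eta)$ be a measurable minimizer of
\begin{equation}
Q_n(r,\eta)=n\|\widehat M(r)\eta\|_{\mathcal G}^2+c\|\eta\|_{\mathcal H}^2,\qquad r\in\mathcal R,\quad\eta(0,x_0)=1. \label{Q}
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathcal G$ onto the orthogonal instruments, and put $\xi=M_1\eta^*$. Assumption 4(b) says that $\Pi\xi\neq0$, so we can define $\psi^*=\Pi\xi/\|\Pi\xi\|^2$.

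\medskip
\noindent{\bf Proposition 4 (root-$n$ inference).} {\it Under Assumptions 1--4, $\|\widehat\eta-\eta^*\|_{\mathcal H}\overset{p}{\to}0$ and
\begin{equation}
\sqrt n(\widehat r-r^*)=-\frac1{\sqrt n}\sum_{i=1}^n\phi(D_i;h^*,\psi^*)+o_p(1)\ \overset{d}{\to}\ \mathrm{Normal}(0,\sigma^2), \label{clt}
\end{equation}
where $\sigma^2=\E\phi(D;h^*,\psi^*)^2$. The estimator $\widehat\sigma^2$ in Eq.~(\ref{var}) is consistent.}

\begin{proof}
See Appendix \ref{app4}.
\end{proof}

\noindent{\bf Remark 5.} No convergence rate is assumed for $\widehat\eta$, and no sample splitting is needed. The light penalty in Eq.~(\ref{Q}) makes the minimization perform the debiasing. The criterion is a kernel form of the method of moments with infinitely many conditions \cite{Carrasco,Muandet}. Related root-$n$ results for other moment problems appear in Refs.~\cite{Ai,Bennett}.

\medskip
Assumption 4(b) corresponds to the range condition in Assumption 9 of Ref.~\cite{HA}. We next derive Assumption 4 from positivity and smoothness of the observed law. Let $L_t$ be the time of the last treatment switch in $(0,t]$, with $L_t=0$ if there is none.

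\medskip
\noindent{\bf Proposition 5 (primitive conditions).} {\it Under Assumptions 1--3, Assumption 4 holds in each of the following cases.

(i) Finite state space. Here $\eta^*=\eta^*(x)$, $\mathcal X$ is finite, and $\mathcal H$ and $\mathcal G$ consist of all functions of $x$ and of $z$, respectively. The graph on $\{0,1\}\times\mathcal X$ with an edge $z'\to z$ whenever $P(\delta=1,Z_0=z',Z_Y=z)>0$ is strongly connected.

(ii) Nonparametric covariate effect. Here $\mathcal X=[0,1]^d$, $\eta^*=\eta^*(x)\in C^s$ for an integer $s>d/2$, and $\mathcal H$ consists of continuous functions of $x$. The space $\mathcal G$ consists of all $\psi(a,x)$ with $\psi(0,\cdot)$ and $\psi(1,\cdot)$ in the Sobolev space $H^s$. The law of $(Z_0,Z_Y)$ restricted to $\{\delta=1,X_0\ne X_Y\}$ has a positive $C^s$ density $p$ on $(\{0,1\}\times[0,1]^d)^2$.

(iii) Unspecified baseline hazard. There are no covariates, $r^*\ne1$, $\eta^*=\eta^*(t)\in C^3$, and $\mathcal H\subset C^1[0,\tau]$. The space $\mathcal G$ consists of the instruments $\psi_t=A_t\,\omega(L_t,t)$ with $\omega\in H^3(\{0<s<t<\tau\})$. The expected number of switches in $[0,\tau]$ is finite, and for every bounded measurable $F$,
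\begin{align}
\E\left[\delta A_Y\int_{(0,Y]}F(s,L_Y,Y)\,dA_s\right]
={}&\iint_{s<t}F(s,s,t)\,q_1(s,t)\,ds\,dt\nonumber\\
&+\iiint_{s<s'<t}F(s,s',t)\,q_2(s,s',t)\,ds\,ds'dt, \label{q}
\end{align}
where $q_1>0$ and $q_2$ are $C^3$ on the closed simplices.}

\begin{proof}
See Appendix \ref{app5}.
\end{proof}

\noindent{\bf Remark 6.} In Eq.~(\ref{q}), $q_1$ is the joint density of the last switch and a treated death, and $q_2$ is the signed density of the earlier switches. The density conditions hold, for example, if $C=\tau$ and $A$ is Markov given $U$, with $V$ and the switching rates in a compact subset of $(0,\infty)$. Case (iii) is a Cox model with a fixed effect for every subject and at most one event per subject.

\subsection{Entry out of equilibrium} \label{entry}

Assumption 2 combines time-homogeneous dynamics with equilibrium at entry. The first property alone does not suffice for regular root-$n$ inference.

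\medskip
\noindent{\bf Proposition 6 (zero information).} {\it Let there be no covariates, and let $C=\tau$ and $\lambda=Vr^a$. Given $U=(\alpha,\beta,V)$, let $A$ be a Markov chain with rates $\alpha$ for $0\to1$ and $\beta$ for $1\to0$, started at $A_0=0$. Suppose that the unknown law of $U$ is supported on a compact box in $(0,\infty)^3$ and has a positive density there. Then the efficient information for $r$ is zero at every $r^*>0$.}

\begin{proof}
See Appendix \ref{app6}.
\end{proof}

\noindent{\bf Remark 7-1.} Zero efficient information rules out regular root-$n$ estimators \cite{Chamberlain86}. If the same chains are started from their invariant laws, Proposition 3 provides such an estimator.

\noindent{\bf Remark 7-2.} Small departures from equilibrium cause small errors in Eq.~(\ref{headline}). Suppose that risk began before entry, with the state stationary from that time, and that the cumulative hazard before entry is at most $\epsilon$. Survival to entry multiplies each probability in Eq.~(\ref{headline}) by a factor in $[e^{-\epsilon},1]$, apart from a common normalization. The error in $\ln r$ is then at most $\epsilon$.

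\subsection{Estimation algorithm} \label{algo}

\noindent{\bf Step 1: Choice of kernels.} Choose $\mathcal H$ and $\mathcal G$, and form $\widehat M_0$ and $\widehat M_1$. Omit constant covariates that act multiplicatively, because $V$ absorbs them. If neither space involves time or history, only $(Z_0,Z_Y,\delta)$ is needed from each subject, and the operators have finite rank.

\noindent{\bf Step 2: Minimization.} Let $e\in\mathcal H$ represent evaluation at $(0,x_0)$. Put $\Gamma_r=n\widehat M(r)^\dagger\widehat M(r)+c$, where $\dagger$ denotes the adjoint. Then $\widehat r$ maximizes $\langle e,\Gamma_r^{-1}e\rangle$ over $\mathcal R$, and $\widehat\eta=\Gamma_{\widehat r}^{-1}e/\langle e,\Gamma_{\widehat r}^{-1}e\rangle$.

\noindent{\bf Step 3: Standard error.} With $\widehat M=\widehat M(\widehat r)$, $\widehat\xi=\widehat M_1\widehat\eta$ and $\zeta_n=n^{-1/4}$, compute
\begin{equation}
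\widehat v=\zeta_n(\widehat M\widehat M^\dagger+\zeta_n)^{-1}\widehat\xi,\qquad
\widehat\psi=\frac{\widehat v}{\langle\widehat v,\widehat\xi\rangle},\qquad
\widehat\sigma^2=\frac1n\sum_{i=1}^n\phi(D_i;\widehat r^{\,a}\widehat\eta,\widehat\psi)^2. \label{var}
\end{equation}
If $\sigma>0$, the interval $\widehat r\pm1.96\,\widehat\sigma/\sqrt n$ has asymptotic coverage 95\%.

\section{Results of Exact Calculations} \label{examples}

Both examples use the limit of no censoring, in which all quantities have closed forms.

\subsection{Result 1: Selection and confounding by frailty}

Let $A$ be the chain of Proposition 6, started from its invariant law $(\beta,\alpha)/(\alpha+\beta)$. Write $\mu_0=V$ and $\mu_1=rV$ for the two hazards, and put $\Delta=\alpha\mu_1+\beta\mu_0+\mu_0\mu_1$. If $B$ is the generator of the killed chain, the expected times spent in each state from each starting state are
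\[
(-B)^{-1}=\frac1\Delta\begin{pmatrix}\beta+\mu_1&\alpha\\ \beta&\alpha+\mu_0\end{pmatrix}.
\]
After weighting by the entry law, both off-diagonal entries equal $\alpha\beta/\{(\alpha+\beta)\Delta\}$. This confirms Eq.~(\ref{headline}). The total untreated and treated times are
\[
t_0=\frac{\beta(\alpha+\beta+\mu_1)}{(\alpha+\beta)\Delta},\qquad t_1=\frac{\alpha(\alpha+\beta+\mu_0)}{(\alpha+\beta)\Delta}.
\]
The usual case-crossover ratio compares $A_T$ with $A_{T-\ell}$ among deaths after time $\ell$. The off-diagonal entries of $e^{\ell B}$ are in the ratio $\alpha:\beta$. For every lag $\ell>0$, that ratio therefore converges to
\[
r\,\frac{\alpha t_0}{\beta t_1}=r\,\frac{\alpha+\beta+rV}{\alpha+\beta+V}.
\]
For $\alpha=\beta=V=1$ and $r=4$, the limit is $8$.

Next, let $r=1/2$ and mix two groups of equal size with $(\alpha,\beta,V)=(9,1,2)$ and $(1,9,0.2)$. The frail group is treated more often. Maximum likelihood in the exponential model without a latent variable converges to the pooled rate ratio $2.80$, so a protective treatment appears harmful. In contrast, $P(\mathcal D_{01})\approx0.058$ and $P(\mathcal D_{10})\approx0.116$, with ratio exactly $1/2$. For $n=2000$, the asymptotic standard error of $\ln(N_{01}/N_{10})$ is $0.11$.

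\subsection{Result 2: Feedback between treatment and a covariate}

Suppose that a symptom appears, treatment starts, the symptom resolves, and treatment stops. The state $(a,x)$ follows the cycle $(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0)$, with each step at a subject-specific rate $\alpha$. The invariant law is uniform. Number the states cyclically, let $\mu_j$ be the hazard in state $j$, and put $s_j=\alpha/(\alpha+\mu_j)$. A subject who enters in state $i$ dies in state $j$ with probability
\[
P_{ij}=\frac{s_i\cdots s_{j-1}(1-s_j)}{1-s_1s_2s_3s_4},
\]
where the product $s_i\cdots s_{j-1}$ is empty for $i=j$. Since $\mu_is_i=\alpha(1-s_i)$, the sum $\sum_i\mu_iP_{ij}$ telescopes to $\mu_j$. This confirms Eq.~(\ref{perron}).

Matching on the covariate does not work here. Suppose that all four hazards equal $\mu$, so that there is no effect at all. Among deaths with the symptom present at both entry and exit, the ratio in Eq.~(\ref{headline}) is $(1+\mu/\alpha)^2$. With feedback, the balance holds across the whole state space but can fail for each pair of states.

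\section{Discussion} \label{disc}

Hayakawa and Asai \cite{HA} treated an unexplained temporal change in the risk set as a sign that the hazard model is incomplete. We have shown that, under stationarity, this change carries enough information to remove the latent variables altogether. One terminal event per subject then identifies a subject-specific hazard ratio and supports root-$n$ inference, with no model for frailty or for treatment assignment.

Stationarity is a substantive assumption. It neither implies nor follows from the absence of unmeasured confounding. It suits intermittent exposures and fluctuating covariates, observed from an onset of risk that is unrelated to their current values. It excludes treatments that are started and never stopped, irreversible covariates, cohorts selected on their current treatment, and censoring triggered by the current state. It also excludes unmeasured factors whose fluctuations drive both treatment and hazard. Because Eq.~(\ref{balance2}) must hold for every test function, the multiplicative model together with stationarity can be refuted by data.

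Some technical questions remain open. We have not shown that our estimators are efficient, and the limits in Proposition 4 are pointwise in the data-generating law. Propositions 2(iii) and 4 allow a joint nonparametric effect of time and covariates, but Proposition 5 verifies Assumption 4 only for each separately, and excludes $r^*=1$ when the baseline hazard is unspecified. For time-dependent multiplicative frailty we have proved identification but no rate. The finite-sample behavior of the kernel estimator has not been studied here.

\appendix

\section{Proof of Proposition 1} \label{app1}

\begin{proof}
We condition on $U$ throughout, so $C$ is constant and all integrands are bounded, and we omit $U$ from $\lambda$. Define
\[
\Lambda^-(t)=\int_0^t\lambda(t-y,Z_{-y})\,dy,\qquad
\ell(t)=\lambda(0,Z_{-t})+\int_0^t\dot\lambda(t-y,Z_{-y})\,dy.
\]
Writing $\lambda(t-y,z)=\lambda(0,z)+\int_y^t\dot\lambda(s-y,z)ds$ and applying Fubini's theorem gives $\Lambda^-(t)=\int_0^t\ell(s)ds$. Hence, on every path,
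\[
g(C,\bar Z_0)e^{-\Lambda^-(C)}-g(0,\bar Z_0)=\int_0^C\{\dot g(t,\bar Z_0)-g(t,\bar Z_0)\ell(t)\}e^{-\Lambda^-(t)}dt.
\]
For each fixed $t$, replacing $Z_\cdot$ by $Z_{\cdot+t}$ preserves the law of the path. This replacement turns $g(t,\bar Z_0)$, $\dot g(t,\bar Z_0)$ and $\Lambda^-(t)$ into $g_t$, $\dot g_t$ and $\Lambda_t$. It turns $\ell(t)$ into $\lambda_0+\int_0^t\dot\lambda_sds=\lambda_t-J_t[\lambda]$. Taking expectations, we obtain
\begin{equation}
\E[g_Ce^{-\Lambda_C}]-\E g_0=\E\int_0^C\{\dot g_t-g_t\lambda_t+g_tJ_t[\lambda]\}e^{-\Lambda_t}dt. \label{shift}
\end{equation}
By Assumption 1, any bounded measurable process $F$ determined by $Z$ satisfies
\begin{equation}
\E\int_0^CF_te^{-\Lambda_t}dt=\E\int_0^YF_t\,dt,\qquad\E\int_0^YF_t\lambda_t\,dt=\E[\delta F_Y], \label{comp}
\end{equation}
and $\E[g_Ce^{-\Lambda_C}]=\E[(1-\delta)g_Y]$. Substitution into Eq.~(\ref{shift}) gives Eq.~(\ref{balance}).

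In model (\ref{mult}), $J_t[\lambda]=\lambda_tJ_t[h]/h_t$, so Eq.~(\ref{comp}) gives Eq.~(\ref{balance2}) conditionally on $U$. Both integrands in Eq.~(\ref{balance2}) are bounded uniformly in $U$, and we may average over $U$.
\end{proof}

\section{Proof of Proposition 2} \label{app2}

\begin{proof}
Consider the test functions
\[
g_t=w(t)\prod_{j=1}^lF_j(Z_{t-y_j}),
\]
where $y_j\ge0$, the $F_j$ are bounded and continuous, and $w\in C^1$ vanishes on $[0,\max_jy_j]$. This class is closed under products and contains a sequence increasing to $1$ on $t>0$. By right continuity of the paths, it generates the $\sigma$-field of $(t,Z_{[0,t]})$ for $0<t\le\tau$. By the monotone class theorem, it determines finite signed measures on this space.

(i) By Eq.~(\ref{balance}), the law of $D$ determines $\E\int_0^Yg_tJ_t[\lambda]dt$ for $g$ in this class. It therefore does so for every bounded measurable function $g_t$ of $(t,Z_{[0,t]})$. By Eq.~(\ref{comp}), it also determines $\E\int_0^Yg_t\lambda_tdt$. For a bounded measurable $F$, take
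\[
g_t=\epsilon^{-1}F(S,Z_0,Z_S)\,I(\text{there is exactly one jump in }(0,t],\ t-S<\epsilon).
\]
Wherever $g_t\ne0$, we have $J_t[\lambda]=\lambda(U,S,Z_S)-\lambda(U,S,Z_0)$. As $\epsilon\downarrow0$, dominated convergence shows that the two expectations tend to
\[
\E[F\,I(S<Y)\{\lambda(U,S,Z_S)-\lambda(U,S,Z_0)\}]\quad\text{and}\quad\E[F\,I(S<Y)\lambda(U,S,Z_S)].
\]
Since $F$ is arbitrary, both conditional expectations are identified.

For (ii) and (iii), suppose that $h$ and $\tilde h$ belong to two models with the same law of $D$. By Eq.~(\ref{balance2}) and the determining class, $J_Y[h]/h_Y=J_Y[\tilde h]/\tilde h_Y$ almost surely on $\{\delta=1\}$. In the first model, $T$ has a positive density on $(0,C)$ given $(U,Z)$. Thus, almost surely, the equality holds with $Y$ replaced by almost every $t<C$, and then by every $t<C$ by right continuity. Put $H_t=h_0+\int_0^t\dot h_sds$, define $\tilde H_t$ likewise, and let $k_t=\tilde h_t/h_t$. We have shown that, almost surely,
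\begin{equation}
k_tH_t=\tilde H_t\qquad(0\le t<C). \label{kH}
\end{equation}

(ii) Here $H_t=h_0$ and $\tilde H_t=\tilde h_0$, so $k_t$ is constant on $[0,C)$. Given $U$, stationarity extends this to every rational translate of $[0,C)$, and hence to $\R$. Conversely, suppose that $k_t$ is almost surely constant. Put $\tilde U=(U,k_0)$ and $\tilde V=V/k_0$. Shifts leave $k_0$ unchanged almost surely, so $Z$ is stationary given $\tilde U$. Also $\tilde V\tilde h(Z_t)=Vh(Z_t)$. The new model has the same law of $D$.

(iii) The processes $H$ and $\tilde H$ are continuous. Moreover, $H_t\ge\inf h-t\sup|\dot h|>0$ on a deterministic interval $[0,\epsilon)$. By Eq.~(\ref{kH}), $k_t$ is continuous on $(0,\epsilon\wedge C)$. Given $U$, countably many translates of this interval cover $\R$. By stationarity, it therefore contains, with positive probability, a treatment switch at which $X$ is continuous. At such a switch, $k_t$ is multiplied by $(\tilde r/r)^{\pm1}$. Hence $\tilde r=r$.
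\end{proof}

\section{Proof of Proposition 3} \label{app3}

\begin{proof}
Let $t_{ij}(U)=\E[\int_0^YI(A_0=i,A_t=j)dt\mid U]$. Equation (\ref{balance}) with $g=1$ reads
\[
0=\{\lambda(U,1)-\lambda(U,0)\}\{t_{01}(U)-t_{10}(U)\}.
\]
If the two hazards differ, then $t_{01}(U)=t_{10}(U)$. If they agree, $Y$ is independent of $A$ given $U$, and the same equality follows from $\E[A_t-A_0\mid U]=0$. By Eq.~(\ref{comp}), $P(\mathcal D_{ij}\mid U)=\lambda(U,j)t_{ij}(U)$, which proves Eq.~(\ref{discordant}). Averaging over $U$ gives the formula for the ratio. The binomial law follows by conditioning the multinomial counts.
\end{proof}

\section{Proof of Proposition 4} \label{app4}

\begin{proof}
By Eqs.~(\ref{J}) and (\ref{score}), $W_j(D)$ is a sum of four rank-one operators and three time integrals of rank-one operators. Its Hilbert--Schmidt norm is therefore at most $K^2(4+3\tau)$. In particular, $M_j$ and $\widehat M_j$ are compact, and $Q_n$ attains its minimum by weak compactness. Put
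\[
M=M(r^*),\qquad\Xi_j=\sqrt n(\widehat M_j-M_j),\qquad G_n=\sqrt n\,\widehat M(r^*)\eta^*=(\Xi_0+r^*\Xi_1)\eta^*.
\]
Then $\|\Xi_j\|_{\rm HS}=O_p(1)$. The orthogonal instruments form $\ker M^\dagger$, so $\Pi M=0$.

Call a random sequence $v_n\in\mathcal H$ weakly null if $\|v_n\|=O_p(1)$ and $\langle v_n,v\rangle\overset{p}{\to}0$ for each $v\in\mathcal H$. For such a sequence,
\begin{equation}
\|M_jv_n\|+\|\Xi_jv_n\|\overset{p}{\to}0. \label{weak}
\end{equation}
To see this, let $P_N$ project onto the first $N$ vectors of an orthonormal basis. For fixed $N$, $\|P_Nv_n\|\overset{p}{\to}0$. Both $\|M_j(1-P_N)\|_{\rm HS}^2$ and $\E\|\Xi_j(1-P_N)\|_{\rm HS}^2$ are at most $\E\|W_j(1-P_N)\|_{\rm HS}^2$. This bound does not depend on $n$ and tends to zero as $N\to\infty$.

{\it Consistency.} Since $Q_n(\widehat r,\widehat\eta)\le Q_n(r^*,\eta^*)=O_p(1)$, we have $\|\widehat\eta\|=O_p(1)$ and $\|M(\widehat r)\widehat\eta\|=O_p(n^{-1/2})$. The part of the constraint set with $\|\eta\|\le L$ is compact when $\mathcal H$ has its weak topology. On this set $\|M(r)\eta\|$ is continuous, because the $M_j$ are compact. By Assumption 4(a), it is bounded away from zero outside any neighborhood of $(r^*,\eta^*)$. Hence $\widehat r\overset{p}{\to}r^*$, and $\widehat\eta-\eta^*$ is weakly null.

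{\it Lower bound for the criterion.} If $r_n\overset{p}{\to}r^*$ and $\eta_n-\eta^*$ is weakly null, Eq.~(\ref{weak}) gives
\begin{equation}
\sqrt n\,\widehat M(r_n)\eta_n=G_n+\sqrt n\,M\eta_n+\sqrt n(r_n-r^*)\{\xi+o_p(1)\}+o_p(1). \label{expand}
\end{equation}
Apply $\Pi$ to this equation at $(\widehat r,\widehat\eta)$. The left-hand side is $O_p(1)$ and $\Pi\xi\ne0$, so $\widehat u=\sqrt n(\widehat r-r^*)=O_p(1)$. Define
\[
u_n=-\langle G_n,\psi^*\rangle,\qquad R_n=G_n+u_n\xi.
\]
Then $\Pi R_n$ is perpendicular to $\Pi\xi$. Also $\langle\widehat\eta-\eta^*,\eta^*\rangle=o_p(1)$. Since projection does not increase the norm,
\begin{equation}
Q_n(\widehat r,\widehat\eta)\ge\|\Pi R_n\|^2+(\widehat u-u_n)^2\|\Pi\xi\|^2+c\|\eta^*\|^2+c\|\widehat\eta-\eta^*\|^2+o_p(1). \label{lower}
\end{equation}

{\it Upper bound for the criterion.} Fix $\zeta>0$, and put
\[
\Pi_\zeta=\zeta(MM^\dagger+\zeta)^{-1},\qquad v=-M^\dagger(MM^\dagger+\zeta)^{-1}R_n,
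\]
so that $\|v\|=O_p(1)$ and $R_n+Mv=\Pi_\zeta R_n$. The pair
\[
r_n=r^*+n^{-1/2}u_n,\qquad\eta_n=\eta^*+n^{-1/2}\{v-v(0,x_0)\eta^*\}
\]
is feasible with probability tending to one. The operator $\Pi_\zeta$ is the identity on $\ker M^\dagger$ and preserves its orthogonal complement. Thus Eq.~(\ref{expand}) gives
\[
Q_n(r_n,\eta_n)=\|\Pi R_n\|^2+\|(\Pi_\zeta-\Pi)R_n\|^2+c\|\eta^*\|^2+o_p(1).
\]
Comparison with Eq.~(\ref{lower}) yields
\begin{equation}
(\widehat u-u_n)^2\|\Pi\xi\|^2+c\|\widehat\eta-\eta^*\|^2\le\|(\Pi_\zeta-\Pi)R_n\|^2+o_p(1). \label{squeeze}
\end{equation}
The vector $R_n$ is a normalized sum of bounded, centered, independent and identically distributed vectors. Hence $\E\|(\Pi_\zeta-\Pi)R_n\|^2$ does not depend on $n$. It tends to zero as $\zeta\downarrow0$, by dominated convergence and the strong convergence $\Pi_\zeta\to\Pi$. The left-hand side of Eq.~(\ref{squeeze}) is therefore $o_p(1)$. Since $u_n=-n^{-1/2}\sum_i\phi(D_i;h^*,\psi^*)$, this proves the convergence of $\widehat\eta$ and Eq.~(\ref{clt}).

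{\it Variance.} We now have $\|\widehat M-M\|=O_p(n^{-1/2})$ and $\widehat\xi\overset{p}{\to}\xi$. The resolvent identity gives
\[
\|\zeta_n(\widehat M\widehat M^\dagger+\zeta_n)^{-1}-\Pi_{\zeta_n}\|\le\zeta_n^{-1}\|\widehat M\widehat M^\dagger-MM^\dagger\|=o_p(1).
\]
Hence $\widehat v\overset{p}{\to}\Pi\xi$ and $\widehat\psi\overset{p}{\to}\psi^*$. The operators $W_j(D)$ are uniformly bounded, so the estimated scores converge to $\phi(D;h^*,\psi^*)$ uniformly in $D$. The law of large numbers completes the proof.
\end{proof}

\section{Proof of Proposition 5} \label{app5}

\begin{proof}
In cases (i) and (ii), put $k=h/h^*$. Equation (\ref{mean}) becomes
\begin{equation}
\E\phi(D;h,\psi)=\E[\delta\,h^*(Z_0)\psi(Z_Y)\{k(Z_0)-k(Z_Y)\}]. \label{harm}
\end{equation}
For $h=r^a\eta$ with $\eta(x_0)=1$, the function $k$ is constant only if $(r,\eta)=(r^*,\eta^*)$.

(i) If Eq.~(\ref{harm}) vanishes for all $\psi$, each $k(z)$ is an average, with positive weights, of the values $k(z')$ over edges $z'\to z$. A maximum of $k$ propagates backward along edges, so $k$ is constant. This proves Assumption 4(a). If (b) failed, then $\xi=M(r^*)\eta$ for some $\eta$, because the dimensions are finite. The function $a/r^*-\eta(x)/\eta^*(x)$ would then be constant, which is impossible.

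(ii) Let $(r,\eta)$ solve the equations in Assumption 4(a), and suppose that $k$ is not constant. After changing the sign of $k$ if necessary, choose $z=(a,x)$ with $k(z)=\max|k|>0$. We have $k(1-a,\cdot)=\rho\,k(a,\cdot)$ for a constant $\rho>0$, and $\rho\le1$ by maximality. The continuous function
\[
z''\mapsto\int h^*(z')p(z',z'')\{k(z')-k(z'')\}\,dz'
\]
is negative at $z$, where $dz'$ includes summation over treatment. Choose a nonzero smooth $\psi\ge0$, supported at treatment level $a$ in a neighborhood of $x$ where this function is negative and $k>0$. In Eq.~(\ref{harm}), deaths with $X_0\ne X_Y$ contribute a negative amount, and deaths with $X_0=X_Y$ contribute a nonpositive amount. This contradiction proves (a).

For (b), define
\[
\varrho(x',x)=\sum_{a'=0}^1h^*(a',x')\,p((a',x'),(0,x)),\qquad\bar\varrho(x)=\int\varrho(x',x)\,dx'.
\]
The transition density $\varrho(x',x)/\bar\varrho(x)$ from $x$ to $x'$ is bounded below by a positive constant. By Doeblin's theorem, it has an invariant probability density $\pi$:
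\[
\pi(x')=\int\varrho(x',x)\frac{\pi(x)}{\bar\varrho(x)}\,dx.
\]
This equation shows that $\pi$ is positive and $C^s$. Thus $\psi(a,x)=(1-a)\pi(x)/\bar\varrho(x)$ belongs to $\mathcal G$. If $h=(r^*)^a\eta$, then $k$ depends only on $x$, and Eq.~(\ref{harm}) equals $\int\pi k-\int\pi k=0$. Hence $\psi$ is orthogonal. If $h=a\eta^*$, then $k=a/r^*$, and Eq.~(\ref{harm}) equals $\E[\delta h^*(Z_0)\psi(Z_Y)A_0]/r^*>0$.

(iii) If $y(\bar z)$ is the time since the last switch, the instruments are $\psi(t,\bar z)=a\,\omega((t-y(\bar z))_+,t)$. They are test functions, because $H^3$ embeds in $C^1$ in two dimensions. For $h=(1-a)b_0(t)+ab_1(t)$, we have $J_Y[h]=\int_{(0,Y]}(b_1-b_0)(s)dA_s$. Equations (\ref{mean}) and (\ref{q}) give
\begin{equation}
\E\phi(D;h,\psi)=\iint_{s<t}\Omega(s,t)\left\{\frac{r^*-1}{r^*}\frac{b_1(t)}{\eta^*(t)}-\frac{b_1(s)-b_0(s)}{\eta^*(s)}\right\}ds\,dt, \label{Om}
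\end{equation}
where
\begin{equation}
\Omega(s,t)=\eta^*(s)\left\{q_1(s,t)\omega(s,t)+\int_s^tq_2(s,s',t)\omega(s',t)\,ds'\right\}. \label{volt}
\end{equation}

Every smooth $\Omega$ with compact support in the open triangle arises from some $\omega\in C^3$. Indeed, for each $t$, Eq.~(\ref{volt}) is a Volterra equation of the second kind, and its Neumann series converges uniformly. The solution vanishes on a strip $t-s<\epsilon$ on which $\Omega$ vanishes. We may therefore cut off $q_2/q_1$ smoothly near $s'=t$ and regard the equation as one on the fixed interval $[0,\tau]$. Its operator is invertible on $C[0,\tau]$ and is $C^3$ in $t$, so the solution is $C^3$ in $t$. Differentiating the equation in $s$ gives the remaining derivatives of total order at most three.

For (a), let $(b_0,b_1)=(\eta,r\eta)$ and $k=\eta/\eta^*$, so that $k(0)=1$. If Eq.~(\ref{Om}) vanishes for all such $\Omega$, then by continuity
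\[
\frac{r^*-1}{r^*}\,r\,k(t)=(r-1)k(s)\qquad(0\le s\le t\le\tau).
\]
Taking $s=t=0$ gives $r=r^*$. Since $r^*\ne1$, it follows that $k\equiv1$.

For (b), choose smooth probability densities $w_1,w_2,w_3$ with disjoint compact supports in $(0,\tau)$, ordered from left to right. Set
\[
\Omega(s,t)=w_1(s)w_2(t)+w_2(s)w_3(t)-w_1(s)w_3(t).
\]
Both marginals of $\Omega$ equal $w_2$. For $h=(r^*)^a\eta$, Eq.~(\ref{Om}) equals $(r^*-1)\iint\Omega(s,t)\{k(t)-k(s)\}ds\,dt=0$. For $h=a\eta^*$, it equals $-1/r^*\ne0$.
\end{proof}

\section{Proof of Proposition 6} \label{app6}

\begin{proof}
We use the duality between nuisance scores and moment conditions that underlies functional differencing \cite{Bonhomme,BDG}. The nuisance scores include $\E[g(U)\mid D]$ for all bounded $g$ with mean zero. Let $\chi(D)$ be square integrable, centered, and orthogonal to all of them. Then $\E[\chi\mid U]=0$ almost surely. It suffices to show that $\chi$ is also orthogonal to the score for $r$.

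Let $m$ be the number of observed switches $1\to0$, and let $t_0$ and $t_1$ be the observed times in the two states. Put
\[
y=(y_0,y_1,y_2)=(\alpha+V,\ \beta+rV,\ \alpha\beta).
\]
Let $\nu$ be Lebesgue measure on the ordered switching times and the death time, summed over the types of path. The likelihood given $U$, with respect to $\nu$, is
\[
\mathcal L=y_2^m\,e^{-y_0t_0-y_1t_1}\times
\begin{cases}
1&\text{if censored untreated,}\\
\alpha&\text{if censored treated,}\\
y_0-\alpha&\text{if died untreated,}\\
\alpha y_1-y_2&\text{if died treated.}
\end{cases}
\]
The true density of $D$ is at least $\epsilon^{m+1}$ for some $\epsilon>0$. The paths with a given $m$ have $\nu$-measure at most a constant times $\tau^{2m}/(2m)!$. By the Cauchy--Schwarz inequality, $\int|\chi|R^md\nu<\infty$ for every $R>0$. Consequently,
\[
\int\chi\,\mathcal L\,d\nu=F_0(y)+\alpha F_1(y),
\]
where $F_0$ and $F_1$ are entire functions on $\mathbf C^3$ that do not depend on $r$.

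At $r=r^*$, this expression is an entire function of $(\alpha,\beta,V)$ that vanishes on a real box. It therefore vanishes on $\mathbf C^3$. Given $y\in\mathbf C^3$, each root $\alpha$ of
\[
r^*\alpha^2+(y_1-r^*y_0)\alpha-y_2=0
\]
gives a preimage of $y$, with $V=y_0-\alpha$ and $\beta=y_1-r^*V$. For a dense set of $y$ there are two distinct roots, and $F_0(y)+\alpha F_1(y)$ vanishes at both. Hence $F_0\equiv F_1\equiv0$. Thus $\chi$ has mean zero for every $r$. The bound above permits differentiation in $r$ under the integral, which shows that $\chi$ is orthogonal to the score for $r$.
\end{proof}

\end{document}
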